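# ERGODICITY CRITERIA AND EXACT RATES FOR CONDITIONAL SIMULATION OF GENERALISED SHOT NOISE COX PROCESSES

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the birth–death–move Metropolis–Hastings algorithm for the clusters of a generalised shot noise Cox process (GSNCP), given the points observed in a window. The prior is a finite, locally stable point process, and the data satisfy an integrability condition that holds for almost every pattern. We find an explicit necessary and sufficient condition for geometric ergodicity in two situations: when the conditional intensity of the prior has a positive lower bound depending only on the new point and the number of old points, and when moves are used and the values of the kernel at the data points are comparable. For a class of priors containing the Poisson, Strauss, and area-interaction processes, the condition says that an explicit weight function is essentially bounded. In this class, if the weight is unbounded and its tail satisfies a doubling condition, we determine the total variation distance to equilibrium, from almost every initial state, up to a factor $1+o(1)$. In a planar Gaussian model with bandwidths uniform on $(0,B)$, this distance is asymptotic to an explicit multiple of $t^{-1/2}$. Reweighting the proposal restores geometric ergodicity.

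*Keywords:* Conditional simulation; Cox process; geometric ergodicity; Metropolis–Hastings algorithm; Palm distribution; polynomial ergodicity; weighted Poincaré inequality

2020 Mathematics Subject Classification: Primary 60G55; 60J22. Secondary 62M30; 65C05

## 1. Introduction

Inference for a Cox cluster process usually requires the unobserved clusters to be simulated given the observed points. The standard tool is the birth–death–move algorithm of Geyer and Møller [7], and its speed of convergence determines how the Monte Carlo error can be assessed.

A GSNCP [14] is a Cox process $X$ on $\mathbb R^d$ driven by
$$Z(\xi)=\sum_{(\mathbf c,b,\gamma)\in\Phi}\gamma\,k_b(\mathbf c,\xi).\tag{1}$$
Here $\Phi$ is a point process of centres $\mathbf c$, bandwidths $b$, and intensities $\gamma$, and $k_b(\mathbf c,\cdot)$ is a probability density. We observe $X\cap W=\{x_1,\dots,x_m\}$, where $m\ge1$ and $0<|W|<\infty$. In Propositions 5 and 6 of [14], Møller and Torrisi proved that the algorithm for $\Phi$ given these data is $V$-uniformly ergodic under two lists of sufficient conditions. Both lists keep $\gamma$ away from zero, bound the mass of the kernel in $W$ from below, and confine its nonzero values at the data points to a compact subset of $(0,\infty)$.

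We remove all three restrictions and replace them by a condition that is also necessary. We then find the rate of convergence in a class of cases where the condition fails. The governing quantity is the weight
$$w(\mathbf c,b,\gamma)\propto\exp\Big(-\gamma\int_Wk_b(\mathbf c,\xi)\,d\xi\Big)\prod_{i=1}^m\big(1+\gamma k_b(\mathbf c,x_i)\big).$$
For Poisson, Strauss, and area-interaction priors, with $w$ integrable under the proposal law $\mu$, the chain is geometrically ergodic if and only if $w$ is essentially bounded. If instead $F(t)=\int_{w>t}w\,d\mu$ satisfies $F(t)\le CF(2t)$, the distance to equilibrium from almost every state has order $F(t)$. More precisely, it is asymptotic to the probability that the stationary chain retains one of its initial points for $t$ steps.

Section 2 reviews earlier work and sets out the assumptions. Section 3 gives the criterion for geometric ergodicity (Proposition 1). Section 4 gives the exact subgeometric rate (Propositions 2 and 3), a criterion for finite asymptotic variances, and a worked example. Section 5 lists the cases that remain open.

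## 2. Background

### 2.1. Motivation and earlier work

(a) For locally stable targets, geometric ergodicity of the algorithm goes back to [7] and [6]. The posterior of $\Phi$ is not locally stable in general, since adding a cluster can multiply the likelihood by an arbitrarily large factor. The restrictions in [14], and in the earlier result of Møller [13] for Poisson priors, serve to control this factor. They exclude Gaussian kernels with arbitrarily small bandwidths, although random bandwidths are one of the reasons for using GSNCPs.

(b) We know of no later weakening of these restrictions for this algorithm. Van Lieshout and Lu [20] construct a different sampler for independent cluster processes and discuss its irreducibility and aperiodicity. Recent spectral gap estimates, such as [8], concern continuous-time dynamics of Gibbs processes.

(c) Our results have counterparts for the independence sampler. That chain is geometrically ergodic exactly when its importance weight is bounded [11]. Its rates for unbounded weights are studied in [17] and [4], and its asymptotic variances in [3]. There the whole state is replaced at once, which permits direct calculation. Here a cluster of large weight persists while a varying number of other clusters evolve around it.

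(d) We borrow three general techniques: path bounds for Dirichlet forms [5], splitting [15], and the passage from weakened Poincaré inequalities to subgeometric decay [19], [2]. Inequality (15) below is a version of a known principle for reversible chains with a regeneration time; cf. [1] and [9].

### 2.2. Assumptions and other preliminaries

The process $\Phi$ is finite and lies in a Borel set $D\subseteq\mathbb R^d\times(0,\infty)^2$. It has density $p$ with respect to the Poisson process with a finite diffuse intensity measure $\mu$. Rescaling $\mu$, and adjusting $p$ accordingly, changes neither the model nor the algorithm, so we take $\mu(D)=1$.

Write $n(\phi)$ for the cardinality of a finite set $\phi\subset D$, $du$ for $\mu(du)$, and $d\phi$ for the measure $\sum_{n\ge0}\mu^{\otimes n}/n!$ on finite sets. We omit braces in $\phi\cup u$ and $\phi\setminus u$. For $f\ge0$ we have the standard identity
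$$\int\sum_{\chi\subseteq\phi}f(\chi,\phi\setminus\chi)\,d\phi=\iint f(\chi,\psi)\,d\chi\,d\psi.\tag{2}$$

For $u=(\mathbf c,b,\gamma)$, put
$$a(u)=\gamma\int_Wk_b(\mathbf c,\xi)\,d\xi,\qquad g_i(u)=\gamma k_b(\mathbf c,x_i)<\infty,\qquad Z_i(\phi)=\sum_{u\in\phi}g_i(u).$$
The posterior, assumed to be well defined, has density
$$\pi(\phi)=\bar p(\phi)\prod_{i=1}^mZ_i(\phi),\qquad \bar p(\phi)\propto p(\phi)\prod_{u\in\phi}e^{-a(u)},$$
with respect to $d\phi$. The normalising constant is absorbed in $\bar p$. We also write $\pi$ for the posterior law, and set $\Omega=\{\pi>0\}$.

The algorithm proposes a birth, a death, or a move with probabilities $q_+>0$, $q_->0$, and $q_0\ge0$, which sum to one. In [14] these are $q_1q_2$, $(1-q_1)q_2$, and $1-q_2$. New points are drawn from $\mu$, and old points are selected uniformly. From $\phi\in\Omega$, with $n=n(\phi)$ and $v\in\phi$, the transitions are
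$$\begin{aligned}
\phi&\to\phi\cup u: &&\min\Big\{q_+,\frac{q_-\pi(\phi\cup u)}{(n+1)\pi(\phi)}\Big\}\,du,\\
\phi&\to\phi\setminus v: &&\min\Big\{\frac{q_-}{n},\frac{q_+\pi(\phi\setminus v)}{\pi(\phi)}\Big\},\\
\phi&\to(\phi\setminus v)\cup u: &&\frac{q_0}{n}\min\Big\{1,\frac{\pi((\phi\setminus v)\cup u)}{\pi(\phi)}\Big\}\,du.
\end{aligned}$$
Otherwise the chain stays at $\phi$. Denote the chain by $(Y_t)$ and its kernel by $P$. It is reversible with respect to $\pi$. With $\nabla_uf(\chi)=f(\chi\cup u)-f(\chi)$, its Dirichlet form on $L^2(\pi)$ satisfies
$$\mathcal E(f):=\langle f,(I-P)f\rangle\ge\iint(\nabla_uf(\chi))^2\min\Big\{q_+\pi(\chi),\frac{q_-\pi(\chi\cup u)}{n(\chi)+1}\Big\}\,du\,d\chi.\tag{3}$$

Let $d_\phi(t)=\sup_U|P^t(\phi,U)-\pi(U)|$. The chain is *geometrically ergodic* if $d_\phi(t)\le C(\phi)\theta^t$ for some $\theta<1$ and $\pi$-almost every $\phi$. It is *$V$-uniformly ergodic* if $\sup_{|f|\le V}|P^tf(\phi)-\pi(f)|\le CV(\phi)\theta^t$ for all $\phi$.

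Condition (A) is assumed throughout. The other conditions are imposed where stated.

**(A)** There is a bounded function $h>0$ such that $\bar p(\phi\cup u)\le h(u)\bar p(\phi)$ for all $\phi$ and $u$, and the weight $w=h\prod_i(1+g_i)$ is $\mu$-integrable.

**(B)** For every $K$ there is a function $h_K>0$ such that $\bar p(\phi\cup u)\ge h_K(u)\bar p(\phi)$ whenever $n(\phi)\le K$.

**(B⁺)** Condition (B) holds with each $h_K$ a constant multiple of $h$.

**(C)** We have $q_0>0$, and there is a constant $C$ such that $g_i\le Cg_l$ on $D$ for all $i$ and $l$.

If $p$ is locally stable, that is, $p(\phi\cup u)\le\Lambda p(\phi)$, we may take $h=\Lambda e^{-a}$. The integral of $w(u)$ over all data in $W^m$ is then $\Lambda e^{-a(u)}(|W|+a(u))^m$, which is bounded in $u$. Hence (A) holds for Lebesgue almost all data. With this $h$, condition (B⁺) holds for the Poisson process with intensity proportional to $\mu$, the Strauss process without a hard core, and the area-interaction process. Condition (C) permits hard cores.

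We use $\lesssim$ and $\asymp$ for inequalities up to constants depending on the model, the data, and the algorithm.

### 2.3. Basic estimates

Define
$$\omega(S)=\bar p(S)\prod_{i=1}^m(1+Z_i(S)),\qquad \rho(S)=\int\pi(S\cup\phi)\,d\phi.$$
By (2), $\rho$ is the correlation function of the posterior, and $\rho(u):=\rho(\{u\})$ is its intensity with respect to $\mu$. Since $1+Z_i(S\cup\phi)\le(1+Z_i(S))\prod_{v\in\phi}(1+g_i(v))$, condition (A) gives
$$\pi(S\cup\phi)\le\omega(S\cup\phi)\le\omega(S)\prod_{v\in\phi}w(v),\qquad \rho(S)\lesssim\omega(S)\lesssim\prod_{u\in S}w(u).\tag{4}$$
If $\phi\in\Omega$, $\delta\in(0,1]$, and $Z_i(\phi)\ge\delta$ for every $i$ with $g_i(u)>0$, then
$$\pi(\phi\cup u)\le\delta^{-m}w(u)\pi(\phi).\tag{5}$$

*Cores.* For $\phi\in\Omega$ and each $i$, select the point of $\phi$ that maximises $g_i$, breaking ties lexicographically. The selected points form the *core* $\phi^\circ$, which has at most $m$ points. Deleting a noncore point leaves the core unchanged and divides each $Z_i$ by at most two. Thus, with $M=2^m\sup h$,
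$$\pi(\phi)\le M\pi(\phi\setminus v),\qquad v\in\phi\setminus\phi^\circ.\tag{6}$$

*Anchors.* As $\pi$ is a probability density, there is $\delta_0\in(0,1]$ with $\mu(g_i\ge\delta_0)>0$ for all $i$. Fix an integer $\ell\ge m$ such that $\delta_0^{-m}\int w\,d\mu\le q_+(\ell+1)/2$. Under (B), choose $\delta_1>0$ so small that
$$D_0=\{v:\ h_{\ell+m}(v)\ge\delta_1,\ \max_ig_i(v)\le1/\delta_1\}$$
meets each set $\{g_i\ge\delta_0\}$ in positive measure. The set of *anchor configurations*
$$\mathcal A=\{\psi\subset D_0:\ n(\psi)=\ell,\ Z_i(\psi)\ge\delta_0\text{ for all }i\}$$
then has positive measure, and $w$ is bounded on $D_0$. By (B) and (4),
$$\pi(S\cup\psi)\asymp\omega(S),\qquad n(S)\le m,\ \psi\in\mathcal A,\ S\cap\psi=\emptyset.\tag{7}$$
In particular, $\pi\asymp1$ on $\mathcal A$ and $\rho(u)\asymp\omega(\{u\})$. Under (B⁺) this gives $\rho(u)\asymp w(u)$.

Finally, by (5) and the choice of $\ell$, a birth proposed from a state containing an anchor configuration is rejected with probability at least $\frac12$. Hence
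$$P(\phi,\{\phi\})\ge q_+/2\qquad\text{if }\phi\in\Omega\text{ contains a member of }\mathcal A.\tag{8}$$

## 3. Geometric ergodicity

### 3.1. Drift and minorisation

The function $\beta^{n(\phi)}$ used in [14] need not satisfy a one-step drift condition here. If some $Z_i(\phi)$ is tiny, births may be accepted readily even when $n(\phi)$ is large. A bounded correction deals with this.

**Lemma 1.** *For every $\beta>1$ there are a function $V$ with $\beta^{n(\phi)}\le V(\phi)\le\beta^{n(\phi)+m}$, and constants $\theta<1$, $N$, and $C$, such that $PV\le\theta V+C\mathbf 1(n\le N)$ on $\Omega$.*

*Proof.* Let $E=\{u:0<g_i(u)<\delta\text{ for some }i\}$, where $\delta\in(0,1]$ is so small that $\beta\mu(E)\le q_-(1-1/\beta)/2$. Put
$$J(\phi)=\#\{i:\max_{u\in\phi}g_i(u)<\delta\},\qquad V=\beta^{n+J}.$$
A birth never increases $J$, and it increases $V$ only if $J$ is unchanged. If $J$ is unchanged by the birth of $u\notin E$, then $Z_i(\phi)\ge\delta$ whenever $g_i(u)>0$, so (5) applies. Births that increase $V$ therefore have total probability at most $\mu(E)+\delta^{-m}\int w\,d\mu/(n+1)$, and they multiply $V$ by $\beta$.

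A core point is selected for a death or a move with probability at most $m/n$, and $V$ is then multiplied by at most $\beta^m$. Moving a noncore point does not increase $V$. By (6), for large $n$ every proposed death of a noncore point is accepted, and it divides $V$ by $\beta$. Thus, uniformly in $\phi$,
$$PV/V\le1-q_-(1-1/\beta)+\beta\mu(E)+O(1/n).$$
This gives the drift for $n>N$, if $N$ is large. For $n\le N$ we have $PV\le\beta^{N+m+1}$. ∎

The criterion will be the inequality
$$\omega(S)\le C_*\sum_{u\in S}\omega(S\setminus u).\tag{9}$$
Let $\Gamma(N,C_*)$ consist of those $\phi\in\Omega$ with $n(\phi)\le N$ for which (9) holds for all $S\subseteq\phi$ with $1\le n(S)\le m$.

**Lemma 2.** *Assume (B) or (C). There is a probability measure $\eta\ll\pi$ such that, for all $N$, $C_*$, and $t\ge N+\ell$, there is $\varepsilon>0$ with $P^t(\phi,\cdot)\ge\varepsilon\eta$ for every $\phi\in\Gamma(N,C_*)$. Under (B) we may take $\eta=\pi(\cdot\mid\mathcal A)$.*

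*Proof.* Assume (B), and consider the following four stages.

1. Delete the noncore points of $\phi$. By (6), each deletion has probability bounded below.
2. Add the points of some $\psi\in\mathcal A$. Each addition multiplies $\pi$ by at least $\delta_1$, so its transition density is bounded below.
3. Delete the core points. If the set $S$ of them remains, (9) provides $u\in S$ with $\omega(S)\le mC_*\omega(S\setminus u)$. By (7), the probability of deleting $u$ from $S\cup\psi$ is bounded below.
4. Remain at $\psi$ until time $t$, using (8).

The first three stages take $n(\phi)+\ell\le t$ steps. All the bounds are uniform over $\Gamma(N,C_*)$, and $\pi\asymp1$ on $\mathcal A$. The claim follows.

Now assume (C). If $u$ maximises $g_1$ on a set $S$ and $v\in S\setminus u$, then $g_i(v)\lesssim g_i(u)$ for every $i$. Therefore
$$\pi(S)\lesssim\pi(S\setminus v),\qquad\omega(S)\lesssim\omega(S\setminus v).\tag{10}$$
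In particular, every member of $\Omega$ contains a singleton belonging to $\Omega$. Hence $D_1=\{v:\delta_2\le\pi(\{v\})\le1/\delta_2\}$ has positive measure for some $\delta_2>0$.

By (10), the chain can reduce $\phi$ to a singleton $\{u\}$ with probability bounded below. By (9), $\pi(\{u\})\le C_*\bar p(\emptyset)$. Moves into $D_1$, from $\{u\}$ or from a singleton in $D_1$, thus have densities bounded below. Use such moves for all the remaining steps, and let $\eta$ be the law of $\{v\}$ with $v\sim\mu(\cdot\mid D_1)$. ∎

By (A), $\omega$ is positive on all subsets of a member of $\Omega$. Every $\phi\in\Omega$ therefore belongs to some $\Gamma(N,C_*)$, and Lemma 2 shows that the chain is irreducible and aperiodic.

### 3.2. A necessary and sufficient condition

We use three standard facts about irreducible aperiodic chains with invariant law $\pi$.

- Every set of $\pi$-measure one contains an absorbing set of $\pi$-measure one (Proposition 4.2.3 of [12]).
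- A drift inequality $PV\le\theta V+C\mathbf 1_U$, with $V\ge1$, $\theta<1$, and $U$ small, implies $V$-uniform ergodicity (Theorem 16.0.1 of [12]).
- A reversible, geometrically ergodic chain has a spectral gap [16], [18]. In particular, for all measurable $U$,
$$\pi(U)\pi(U^c)\lesssim \mathrm P_\pi(Y_0\notin U,\ Y_1\in U).\tag{11}$$

**Proposition 1.** *Assume (A), and either (B) or (C). The following statements are equivalent.*

*(i) The chain is geometrically ergodic.*

*(ii) There is $C_*<\infty$ such that (9) holds for almost every $S$ with $1\le n(S)\le m$.*

*(iii) On an absorbing set of $\pi$-measure one, the chain is $\beta^{n(\cdot)}$-uniformly ergodic for every $\beta>1$.*

*Under (B⁺), these statements hold if and only if $w$ is essentially bounded. Under (C), they hold if and only if $u\mapsto\pi(\{u\})$ is essentially bounded. Under (B) or (C), if $w$ is bounded then (iii) holds on all of $\Omega$.*

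*Proof.* Suppose that (ii) holds. By (2), the set $\bigcup_N\Gamma(N,C_*)$ has $\pi$-measure one, so it contains an absorbing set of measure one. On the latter, $\{n\le N\}$ is small by Lemma 2, and Lemma 1 gives (iii). If $w$ is bounded, (4) gives (9) for every nonempty $S$, and no restriction of $\Omega$ is needed. Clearly (iii) implies (i).

Suppose that (i) holds. Take distinct points $u_1,\dots,u_k\in D$, where $1\le k\le m$. Let $B_l$ be the intersection of $D$ with the dyadic cube of generation $r$ containing $u_l$. For large $r$ these sets are disjoint. Put
$$B=B_1\times\dots\times B_k,\qquad U=\{\phi:\phi\cap B_l\ne\emptyset\text{ for all }l\}.$$
Since $\mu$ is diffuse and $\rho$ is integrable, $\mu(B_l)\to0$ and $\pi(U)\to0$ as $r\to\infty$.

To enter $U$, the chain must insert a point in some $B_l$ while in a state meeting all the other cubes. Identify a $k$-tuple with the set $S$ of its entries. By (11) and (4), for large $r$,
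$$\pi(U)\lesssim\int_B\sum_{u\in S}\omega(S\setminus u)\,\mu^{\otimes k}(dS).\tag{12}$$

Assume (B). For large $r$, the anchor configurations avoiding all the cubes make up at least half the measure of $\mathcal A$. Consider the states $S\cup\psi$ with $S\in B$ and $\psi$ such a configuration. By (7), they give
$$\pi(U)\gtrsim\int_B\omega(S)\,\mu^{\otimes k}(dS).$$
The constants do not depend on the cubes, and both integrands are integrable by (4). Dividing by $\mu^{\otimes k}(B)$ and applying the martingale convergence theorem proves (ii).

Assume (C), and take $k=1$. Now $\pi(U)\ge\int_{B_1}\pi(\{u\})\,du$, so the same argument shows that $\pi(\{u\})$ is essentially bounded. This property is equivalent to (ii). Indeed, (C) gives
$$\pi(\{u\})\le\omega(\{u\})\lesssim\bar p(\{u\})+\pi(\{u\})\lesssim1+\pi(\{u\}),$$
while (10) gives (9) whenever $n(S)\ge2$.

Finally, under (B⁺) we have $\omega(\{u\})\asymp w(u)$. Together with (4), this shows that (ii) is equivalent to essential boundedness of $w$. ∎

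**Remark 1.** Proposition 1 contains Propositions 5 and 6 of [14]. Conditions (c) and (e) there give $a\gtrsim\gamma$ and $g_i\lesssim\gamma$, so $w$ is bounded. The hypotheses of their Proposition 6 imply (C). Their condition (b) is (B) restricted to $\phi\in\Omega$. That restriction is harmless when $w$ is bounded, since stage 2 of Lemma 2 stays in $\Omega$ and stage 3 can use (5) instead of (7).

**Remark 2.** Conditions (B) and (C) cannot both be dropped. Let the centres be uniform on $[0,1]$ under $\mu$, with a hard core of range $\frac12$. Take $q_0=0$ and the $g_i$ bounded above and away from zero. A singleton centred at $\mathbf c$ cannot die, and it accepts a birth with probability at most $|\mathbf c-\frac12|$. Thus (11) fails, although $w$ is bounded.

**Corollary 1.** *Assume (A), and either (B) or (C). Keep the posterior fixed, but propose new points from a probability measure $\zeta\,d\mu$ with $\zeta\gtrsim w$, adjusting the Hastings ratios accordingly. The resulting chain is $\beta^{n(\cdot)}$-uniformly ergodic on $\Omega$ for every $\beta>1$.*

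*Proof.* The change of reference measure divides $\bar p(\phi)$ by $\prod_{u\in\phi}\zeta(u)$, and divides $h$, $h_K$, and $w$ by $\zeta$. The conditions are preserved, and $h/\zeta\le w/\zeta$ is bounded. ∎

**Example 1.** Let $h=\Lambda e^{-a}$, assume (B) or (C), and let each $x_i$ be the centre of a ball of radius $r$ contained in $W$. Suppose that $b\ge b_0>0$ on $D$. For the Gaussian kernel, pairing $x_i+z$ with $x_i-z$ gives
$$a(u)\ge g_i(u)\int_{\|z\|<r}e^{-\|z\|^2/(2b_0^2)}\,dz.$$
For the uniform kernel on the ball of radius $b$, if $g_i(u)>0$ then the support of the kernel and $W$ share a ball of radius $\min(r,b_0)/2$.

In both cases $g_i\lesssim a$, so $w\lesssim e^{-a}(1+a)^m$ is bounded. The chain is therefore $\beta^{n(\cdot)}$-uniformly ergodic, with no further restriction on the centres or the intensities.

## 4. Subgeometric convergence

Throughout this section we assume (A) and (B⁺), so that $\rho\asymp w$. We put
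$$\eta=\pi(\cdot\mid\mathcal A),\qquad\bar w(\phi)=\max\{1,\max_{u\in\phi}w(u)\},\qquad F(t)=\int_{w>t}w\,d\mu.$$

### 4.1. Two spectral estimates

**Lemma 3.** *For $f\in L^2(\pi)$, we have $\int(f-\eta(f))^2\,\bar w^{-1}\,d\pi\lesssim\mathcal E(f)$.*

*Proof.* We first pass from a configuration to its core. Let $\Phi_0\sim\pi$. Obtain $\Phi_{k+1}$ from $\Phi_k$ by deleting a uniformly chosen noncore point, or by doing nothing if there is none. Let $\pi_k$ be the density of $\Phi_k$ on the event that $k$ deletions have occurred, and let $n'(\chi)$ count the noncore points of $\chi$. By (2),
$$\pi_{k+1}(\chi)=\frac1{n'(\chi)+1}\int\pi_k(\chi\cup v)\mathbf 1(v\notin(\chi\cup v)^\circ)\,dv.$$
Induction and (6) give $\pi_k\le M^k\pi/((n'+1)\cdots(n'+k))\le M^k\pi/k!$. Since $n+1\le(m+1)(n'+1)$, we obtain from (3) and (6) that
$$\mathrm E(f(\Phi_{k+1})-f(\Phi_k))^2\le\frac{M^k}{k!}\iint\frac{\pi(\chi\cup v)\mathbf 1(v\notin(\chi\cup v)^\circ)}{n'(\chi)+1}(\nabla_vf(\chi))^2\,dv\,d\chi\lesssim\frac{M^k}{k!}\mathcal E(f).$$
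Minkowski's inequality yields $\mathrm E(f(\Phi_0)-f(\Phi_0^\circ))^2\lesssim\mathcal E(f)$.

The density of $\Phi_0^\circ$ is at most $e^M\pi$, and $\bar w(\Phi_0)\ge\bar w(\Phi_0^\circ)$. By Jensen's inequality, it therefore remains to prove that
$$\int_{n(S)\le m}\int_{\mathcal A}(f(S)-f(\psi))^2\frac{\pi(S)}{\bar w(S)}\,d\psi\,dS\lesssim\mathcal E(f).\tag{13}$$
Along the path that first adds $\psi$ and then deletes $S$,
$$(f(S)-f(\psi))^2\lesssim\sum_{\psi'\subset\psi}\sum_{v\in\psi\setminus\psi'}(\nabla_vf(S\cup\psi'))^2+\sum_{S'\subset S}\sum_{u\in S\setminus S'}(\nabla_uf(S'\cup\psi))^2.$$
In the first sum, the definition of $D_0$ gives $\pi(S)\lesssim\min\{\pi(S\cup\psi'),\pi(S\cup\psi'\cup v)\}$. In the second, put $S''=S\setminus(S'\cup u)$. By (4) and (7),
$$\frac{\pi(S)}{\bar w(S)}\le\frac{\omega(S'\cup u)}{\max\{1,w(u)\}}\prod_{v\in S''}w(v)\lesssim\min\{\pi(S'\cup\psi),\pi(S'\cup\psi\cup u)\}\prod_{v\in S''}w(v).$$
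All these configurations have at most $\ell+m$ points, so both minima are comparable to the minimum in (3).

Now integrate using (2). The unused variables $\psi\setminus(\psi'\cup v)$ and $S''$ contribute factors of at most $e$ and $\exp(\int w\,d\mu)$, respectively. A given $\chi$ can be written as $S\cup\psi'$, or as $S'\cup\psi$, in at most $2^{\ell+m}$ ways. This proves (13). ∎

**Lemma 4.** *The spectrum of $P$ on $L^2(\pi)$ is bounded away from $-1$.*

*Proof.* Let $P_0$ be the self-adjoint sub-Markov kernel obtained from $P$ by removing the holding probability. Then $P\ge P_0$ as quadratic forms.

With a fixed positive probability, the first $\ell$ proposals are births of points that form a member of $\mathcal A$. On this event, either one of them is rejected or (8) applies at the next step. Hence $P_0^{\ell+1}1\le1-\varepsilon$ for some $\varepsilon>0$. By symmetry, $\|P_0\|^{\ell+1}=\|P_0^{\ell+1}\|\le1-\varepsilon$. ∎

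### 4.2. The rate of convergence

For $u\in D$, let $\pi_u(\phi)=\pi(\phi\cup u)/\rho(u)$ be the reduced Palm density. Let $T_u$ be the kernel of the points other than $u$, killed when $u$ is deleted or moved. The transition formulae show that $T_u$ is self-adjoint on $L^2(\pi_u)$. Then
$$G_u(t)=\int\pi_u\,T_u^t1\,d\phi$$
is the probability that $u$ survives $t$ steps when the other points start from $\pi_u$.

The killing term $e_u(\phi):=\pi(\phi\cup u)(1-T_u1(\phi))$ equals
$$\min\Big\{q_+\pi(\phi),\frac{q_-\pi(\phi\cup u)}{n(\phi)+1}\Big\}+\frac{q_0}{n(\phi)+1}\int\min\{\pi(\phi\cup u),\pi(\phi\cup v)\}\,dv.$$
It is bounded by
$$e(\phi):=q_+\pi(\phi)+\frac{q_0}{n(\phi)+1}\int\pi(\phi\cup v)\,dv,$$
whose integral is $q_++q_0\le1$. By self-adjointness,
$$0\le G_u(t)-G_u(t+1)=\frac1{\rho(u)}\int e_u\,T_u^t1\,d\phi\le\frac1{\rho(u)}.\tag{14}$$

**Proposition 2.** *Assume (A) and (B⁺), and suppose that $F(t)\le CF(2t)$ for some $C$ and all $t>0$. Then, for $\pi$-almost every $\phi$, as $t\to\infty$,*
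$$d_\phi(t)\sim\mathrm P_\pi(Y_0\cap Y_t\ne\emptyset)\asymp F(t).$$

The hypothesis forces $F>0$, so $w$ is unbounded. It includes every regularly varying $F$.

*Proof.* **Step 1: regeneration.** Since $w$ is bounded on $D_0$, Lemma 2 applies to $\mathcal A$. There are therefore an even integer $j$ and a function $s=\sqrt\delta\,\mathbf 1_{\mathcal A}$, with $0<\delta\le\frac12$, such that
$$Rf=Qf-s\langle s,f\rangle,\qquad Q=P^j,$$
defines a nonnegative kernel $R$.

Split the $Q$-chain as follows: from $\phi$, with probability $\pi(s)s(\phi)$, it regenerates and draws its next state from $\eta$. Let $\sigma$ be the first regeneration time, and put
$$f_n(\phi)=R^n1(\phi)=\mathrm P_\phi(\sigma>n),\qquad y(n)=\pi(f_n).$$
The operator $Q$ is positive semidefinite. Hence $R$ is self-adjoint with spectrum in $[-\frac12,1]$, and $\langle s,Q^ks\rangle\ge\pi(s)^2$ for all $k\ge0$. Using $1-R1=\pi(s)s$, we find that
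$$Q^ns=R^ns+\sum_{k<n}\langle s,Q^{n-1-k}s\rangle R^ks\ge\pi(s)^2\sum_{k<n}R^ks=\pi(s)(1-f_n).$$
Since $\eta Q^n$ has density $Q^ns/\pi(s)$ with respect to $\pi$, it follows that
$$\sup_U|\eta Q^n(U)-\pi(U)|\le y(n).\tag{15}$$

**Step 2: the order of $y$.** Lemma 4 gives $\langle f,(I-Q)f\rangle\gtrsim\mathcal E(f)$. By Lemma 3,
$$\langle f,(I-R^2)f\rangle\ge\tfrac12\langle f,(I-R)f\rangle\gtrsim\mathcal E(f)+\eta(f)^2\gtrsim\int f^2\,\bar w^{-1}\,d\pi.$$
Now $y(2n)=\pi(f_n^2)$. By the spectral theorem,
$$\Delta_n:=y(2n)-y(2n+2)=\langle f_n,(I-R^2)f_n\rangle$$
is nonincreasing. Consequently, for $\tau\ge1$,
$$\int_{\bar w\le\tau}f_n^2\,d\pi\lesssim\tau\Delta_n,\qquad\Delta_n\le\frac2n\,y(2\lfloor n/2\rfloor).\tag{16}$$
Also $\pi(\bar w>\tau)\le\int_{w>\tau}\rho\,d\mu\lesssim F(\tau)$. Taking $\tau=\varepsilon n$ gives, for $n\ge1/\varepsilon$,
$$y(2n)\le C_1\varepsilon\,y(2\lfloor n/2\rfloor)+C_1F(\varepsilon n),$$
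where $C_1$ does not depend on $\varepsilon$.

Choose $\varepsilon$ so that $C_1\varepsilon F(\lfloor n/2\rfloor)\le F(n)/2$ for all $n\ge2$. This is possible by doubling. Induction then shows that $y(2n)/F(n)$ is bounded. With (16), we obtain
$$y(n)\lesssim F(n),\qquad\Delta_n\lesssim F(n)/n,\qquad y(n)-y(n+1)\lesssim F(n)/n.\tag{17}$$

**Step 3: a fixed initial state.** For every $k$,
$$\eta R^k(f_n)\le\eta(f_n)=\frac{y(n)-y(n+1)}{\pi(s)^2}\lesssim\frac{F(n)}n.$$
Thus $\sum_if_{2^i}/F(2^i)$ is finite $\eta R^k$-almost everywhere. Moreover, $\pi\ll\sum_k\eta R^k$, because $\pi(s)\sum_{k<n}R^ks=1-f_n\to1$ almost everywhere. Monotonicity and doubling now give $f_n(\phi)=o(F(n))$ for $\pi$-almost every $\phi$. Fix such a $\phi$.

Conditioning on $\sigma$ and using (15), we have $d_\phi(jn)\le y(n-k)+f_k(\phi)$ for $k\le n$. Take $k=\lfloor\varepsilon n\rfloor$, use (17), and let $\varepsilon\downarrow0$. This gives
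$$d_\phi(jn)\le y(n)+o(F(n)).\tag{18}$$
In particular, $d_\phi(t)\to0$.

**Step 4: the upper bound.** Fix $\varepsilon\in(0,1]$. From now on, $o(\cdot)$ and $O(\cdot)$ refer to $t\to\infty$ with $\varepsilon$ fixed, and $C_2$ denotes a constant independent of $\varepsilon$. Put
$$H=\{w>\varepsilon t\},\qquad I_\varepsilon(t)=\int_H\rho(u)G_u(t)\,du=\mathrm E_\pi\,n(H\cap Y_0\cap Y_t).$$
Let $N_H(\chi)=n(\chi\cap H)$. Doubling and (4) give
$$\mu(H)=O(F(t)/t),\qquad\pi\big(N_H(N_H-1)\big)\lesssim F(\varepsilon t)^2=o(F(t)).\tag{19}$$

Let $n=\lfloor t/(2j)\rfloor$ and $r=\lfloor\sqrt n\rfloor$. By (16) and (17), the states with $\bar w\le\varepsilon t$ contribute at most $C_2\varepsilon F(t)$ to $y(2n)=\pi(f_n^2)$. For large $t$, every other state has the form $\chi\cup u$ with $u\in H$, and
$$f_n(\chi\cup u)\le T_u^{j(n-r)}1(\chi)+\mathrm P_{\chi\cup u}(u\notin Y_{j(n-r)},\ \sigma>n).$$
Since $f_n\le1$, its square is at most the square of the first term plus twice the second. By (2) and the self-adjointness of $T_u$, these states contribute at most
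$$\int_H\rho(u)G_u(2j(n-r))\,du+2\,\mathrm E_\pi\big[n((H\cap Y_0)\setminus Y_{j(n-r)});\ \sigma>n\big].\tag{20}$$
By (14) and (19), the integral is at most $I_\varepsilon(t)+2j(r+1)\mu(H)=I_\varepsilon(t)+o(F(t))$.

For the expectation, sum over the step $k\le n-r$ of the $Q$-chain at which the point disappears. At least $r$ steps without regeneration must follow. Stationarity and reversibility therefore bound the expectation by
$$n\,\mathrm E_\pi\big[n((H\cap Y_0)\setminus Y_j)\,f_r(Y_j)\big]=n\,\mathrm E_\pi\big[f_r(Y_0)\,n((H\cap Y_j)\setminus Y_0)\big]\le nj\,\mu(H)\,y(r).$$
The last inequality holds because each step proposes at most one new point, with law $\mu$. This bound is $o(F(t))$ by (19), since $y(r)\to0$. Hence
$$y(2n)\le I_\varepsilon(t)+C_2\varepsilon F(t)+o(F(t)).\tag{21}$$

By (18) and monotonicity, $d_\phi(t)\le y(2n)+o(F(t))$. Also $\mathrm P_\pi(Y_0\cap Y_t\ne\emptyset)\le y(2n)$. Indeed, almost surely a regenerated state is disjoint from $Y_0$, and a deleted point never returns.

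**Step 5: the lower bound.** The inequality $\mathbf 1(N\ge1)\ge N-N(N-1)$ and (19) give
$$\mathrm P_\pi(Y_0\cap Y_t\ne\emptyset)\ge I_\varepsilon(t)-o(F(t)),\qquad\pi(N_H\ge1)\ge\int_H\rho\,d\mu-o(F(t)).$$
Let $\Psi_i(\chi)\in[0,\mu(H)]$ be the probability that the first step from $\chi$ inserts a point of $H$ that is still present after step $i$. For large $t$ we have $\phi\cap H=\emptyset$, so
$$\mathrm E_\phi N_H(Y_t)=\sum_{k<t}\mathrm E_\phi\Psi_{t-k}(Y_k)\le\sum_{k<t}\pi(\Psi_{t-k})+\mu(H)\sum_{k<t}d_\phi(k).$$
The first sum on the right is $\mathrm E_\pi\,n((H\cap Y_t)\setminus Y_0)=\int_H\rho\,d\mu-I_\varepsilon(t)$. The last term is $o(F(t))$, by (19) and because $d_\phi(k)\to0$. Testing the event $\{N_H\ge1\}$ therefore gives $d_\phi(t)\ge I_\varepsilon(t)-o(F(t))$.

We have shown that both $d_\phi(t)$ and $\mathrm P_\pi(Y_0\cap Y_t\ne\emptyset)$ lie between
$$I_\varepsilon(t)-o(F(t))\quad\text{and}\quad I_\varepsilon(t)+C_2\varepsilon F(t)+o(F(t)).\tag{22}$$
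Finally, (14) gives $G_u(t)\ge\frac12$ when $\rho(u)\ge2t$. Since $\rho\asymp w$, doubling gives $F(t)\lesssim I_1(t)\le I_\varepsilon(t)$ and $I_1(t)\lesssim F(t)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

### 4.3. The leading constant

The next result expresses the rate through the posterior intensity. It holds because the lifetime of a cluster of large weight is nearly exponential.

**Proposition 3.** *In addition to the hypotheses of Proposition 2, suppose either that $q_0=0$, or that all the $g_i$ are positive and $\pi(\{u\})\to0$ as $w(u)\to\infty$. Put $\kappa=q_++q_0\,\pi(n\ge2)$. Then, for $\pi$-almost every $\phi$,*
$$d_\phi(t)\sim\int_D\rho(u)\exp\Big(-\frac{\kappa t}{\rho(u)}\Big)\,du.$$

*Proof.* By (4) and (B⁺), uniformly in $u$,
$$\pi_u(\chi)\lesssim\prod_{v\in\chi}w(v),\qquad\pi_u(\chi)\ge c_{n(\chi)}\,\bar p(\chi)\prod_i\min\{1,Z_i(\chi)\},\tag{23}$$
with constants $c_n>0$. Thus $\pi(\chi\cup u)\to\infty$ as $w(u)\to\infty$ for each $\chi\in\Omega$, and so $e_u\to e$ almost everywhere on $\Omega$.

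If $q_0=0$, then $e_u=0$ off $\Omega$. In the other case the only configuration outside $\Omega$ is $\emptyset$, and $e_u(\emptyset)\le\pi(\{u\})\to0$. By dominated convergence, $e_u\to e\mathbf 1_\Omega$ in $L^1(d\phi)$. The limit has integral $\kappa$.

Take any sequences with $w(u_k)\to\infty$ and $t_k\ge0$. Put $\vartheta_k=T_{u_k}^{t_k}1$, extended by zero where $\pi_{u_k}=0$. By (14),
$$\langle\vartheta_k,(I-T_{u_k})\vartheta_k\rangle_{\pi_{u_k}}=G_{u_k}(2t_k)-G_{u_k}(2t_k+1)\to0.$$
As in (3), the left-hand side dominates
$$\iint(\nabla_v\vartheta_k(\chi))^2\min\Big\{q_+\pi_{u_k}(\chi),\frac{q_-\pi_{u_k}(\chi\cup v)}{n(\chi)+2}\Big\}\,dv\,d\chi.$$
Moreover, $\pi_u(\chi\cup v)\ge h_{n(\chi)+1}(v)\pi_u(\chi)$. Along a subsequence, therefore, $\pi_{u_k}(\chi)|\nabla_v\vartheta_k(\chi)|\to0$ almost everywhere. Adding the points of $\psi$ one at a time gives
$$\pi_{u_k}(\chi)\,|\vartheta_k(\chi\cup\psi)-\vartheta_k(\chi)|\to0\qquad\text{for almost every }(\chi,\psi).$$

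For $\psi\in\Omega$, interchange $\chi$ and $\psi$ and use the lower bound in (23). This yields $\vartheta_k(\chi\cup\psi)-\vartheta_k(\psi)\to0$, and hence $\pi_{u_k}(\chi)|\vartheta_k(\chi)-\vartheta_k(\psi)|\to0$. Integrating over $\chi$, with the upper bound in (23) as majorant, gives $G_{u_k}(t_k)-\vartheta_k(\psi)\to0$ for almost every $\psi\in\Omega$. It follows that
$$\int e_{u_k}\vartheta_k\,d\psi-\kappa G_{u_k}(t_k)\to0.$$

The sequences were arbitrary. So (14) becomes
$$G_u(t)-G_u(t+1)=\frac{\kappa G_u(t)+o(1)}{\rho(u)}\qquad\text{as }w(u)\to\infty,$$
uniformly in $t$. Solving this recursion gives $\sup_t|G_u(t)-e^{-\kappa t/\rho(u)}|\to0$. Therefore
$$I_\varepsilon(t)=\int_H\rho\,e^{-\kappa t/\rho}\,d\mu+o(F(t)).$$
By doubling, $F(t/x)\lesssim x^{C}F(t)$ for $x\ge1$ and some $C$. Hence, for some $c>0$,
$$\int_{D\setminus H}\rho\,e^{-\kappa t/\rho}\,d\mu\lesssim\sum_{i\ge0}F(2^{-i-1}\varepsilon t)\,e^{-c2^i/\varepsilon}\lesssim\varepsilon F(t).$$
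The result follows from (22) on letting $\varepsilon\downarrow0$. ∎

### 4.4. Asymptotic variances and small bandwidths

For a reversible ergodic chain, the asymptotic variance $\lim_t t^{-1}\operatorname{var}_\pi\sum_{k<t}f(Y_k)$ is finite if and only if $\operatorname{cov}_\pi(f,\tilde f)^2\le C\,\mathcal E(\tilde f)$ for some $C$ and all $\tilde f\in L^2(\pi)$; see [10]. The following corollary needs no doubling condition.

**Corollary 2.** *Under (A) and (B⁺), every bounded function has finite asymptotic variance if and only if $\int w^2\,d\mu<\infty$.*

*Proof.* If $\int w^2\,d\mu<\infty$, then $\pi(\bar w)\le1+\int w\rho\,d\mu<\infty$. For bounded $f$, the Cauchy–Schwarz inequality and Lemma 3 give the required bound.

Otherwise, put $H=\{w>\sup_{D_0}w\}$ and
$$f(\phi)=\mathbf 1(\phi\cap H\ne\emptyset),\qquad\tilde f(\phi)=\sum_{u\in\phi\cap H}\min\{w(u),\tau\},\qquad v_\tau=\int_H\min\{w,\tau\}^2\,d\mu.$$
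One step inserts at most one point and deletes at most one. In stationarity these two points have the same law, so $\mathcal E(\tilde f)\le v_\tau$. On the other hand,
$$\operatorname{cov}_\pi(f,\tilde f)=\pi(\tilde f)(1-\pi(f))\ge\pi(\tilde f)\pi(\mathcal A)\gtrsim v_\tau.$$
Since $v_\tau\to\infty$ as $\tau\to\infty$, the function $f$ has infinite asymptotic variance. ∎

**Example 2.** Let $k_b(\mathbf c,\xi)=b^{-d}k((\xi-\mathbf c)/b)$, where $k$ is the standard Gaussian density. Suppose that $m\ge2$ and that the data lie in the interior of $W$. Under $\mu$, let $\mathbf c$, $b$, and $\gamma$ be independent, with the following laws:

- $\mathbf c$ is uniform on a bounded set $W_{\rm ext}\supseteq W$;
- $\gamma$ is bounded;
- $b$ is bounded, with a density asymptotic to $\nu_0b^{\alpha d-1}$ as $b\downarrow0$, where $\alpha,\nu_0>0$.

Let the centres have a Poisson, Strauss (without hard core), or area-interaction prior. Write $\lambda^*(\phi,\mathbf c)=p(\phi\cup u)/p(\phi)$, which is continuous at $\mathbf c=x_i$ for almost every $\phi$.

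We have $g_i\lesssim\min\{b^{-d},\|\mathbf c-x_i\|^{-d}\}$. So at most one $g_i$ can be large, and $w\asymp1+\sum_ig_i$ is integrable. If $g_i(u)\to\infty$, then $b\to0$, $\mathbf c\to x_i$, and $a(u)-\gamma\to0$. The other $g_l(u)$ vanish faster than any power of $b$, and so $\pi(\{u\})\to0$. Dominated convergence gives
$$\rho(u)\sim A_ie^{-\gamma}g_i(u),\qquad A_i=\int\frac{\lambda^*(\phi,x_i)}{Z_i(\phi)}\,\pi(\phi)\,d\phi\in(0,\infty).$$

The substitution $\mathbf c=x_i+bz$ shows that $F(t)\asymp t^{-\alpha}$, so Proposition 3 applies. Put $L_i=A_i\gamma e^{-\gamma}k(z)$. The same substitution, followed by rescaling $b$ by $t^{-1/d}$ and dominated convergence, gives
$$d_\phi(t)\sim\frac{\nu_0}{|W_{\rm ext}|}\sum_{i=1}^m\mathrm E\int_{\mathbb R^d}\int_0^\infty L_i\,e^{-\kappa tb^d/L_i}\,b^{\alpha d-1}\,db\,dz,$$
where the expectation is over $\gamma$. Evaluating the integrals, we obtain, for $\pi$-almost every $\phi$,
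$$d_\phi(t)\sim\frac{\nu_0\,\Gamma(\alpha)\,\mathrm E[(\gamma e^{-\gamma})^{1+\alpha}]}{d\,|W_{\rm ext}|\,(2\pi)^{\alpha d/2}(1+\alpha)^{d/2}}\Big(\sum_{i=1}^mA_i^{1+\alpha}\Big)(\kappa t)^{-\alpha}.$$

By Corollary 2, all bounded functions have finite asymptotic variance exactly when $\alpha>1$. For $d=2$ and bandwidths uniform on $(0,B)$, we have $\alpha=\frac12$. The distance then decays like $t^{-1/2}$, and some indicator function has infinite asymptotic variance.

By Corollary 1, geometric ergodicity is restored by taking $\zeta\propto1+\sum_ik_b(\mathbf c,x_i)$. This amounts to proposing some of the centres near the data points.

## 5. Concluding remarks

Under (A) and either (B) or (C), Proposition 1 settles when the algorithm is geometrically ergodic. For the standard kernels and interior data points of Example 1, small intensities and distant centres do no harm. Example 2 shows that small bandwidths can slow the algorithm to any polynomial rate.

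Four questions are not answered here: (i) the criterion for hard-core priors when (C) fails; (ii) the exact rate when $w$ is unbounded and $F$ is not doubling, for instance when $F$ has stretched exponential decay; (iii) whether Propositions 2 and 3 hold from every initial state, rather than almost every one; and (iv) how the constants depend on the number of data points.

## References

[1] ALDOUS, D. AND FILL, J. A. (2002). *Reversible Markov Chains and Random Walks on Graphs*. Unfinished monograph.

[2] ANDRIEU, C., LEE, A., POWER, S. AND WANG, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* **50**, 3592–3618.

[3] DELIGIANNIDIS, G. AND LEE, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Prob.* **28**, 2309–2334.

[4] DELIGIANNIDIS, G., JACOB, P. E., KHRIBCH, E. M. AND WANG, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. Preprint, arXiv:2411.09514.

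[5] DIACONIS, P. AND STROOCK, D. (1991). Geometric bounds for eigenvalues of Markov chains. *Ann. Appl. Prob.* **1**, 36–61.

[6] GEYER, C. J. (1999). Likelihood inference for spatial point processes. In *Stochastic Geometry: Likelihood and Computation*, Chapman and Hall/CRC, Boca Raton, FL, pp. 79–140.

[7] GEYER, C. J. AND MØLLER, J. (1994). Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.* **21**, 359–373.

[8] GÖBEL, A., JENSSEN, M., MICHELEN, M., PAPPIK, M., PERKINS, W. AND SCHILLER, L. (2026). Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. Preprint, arXiv:2606.28009.

[9] JERISON, D. C. (2019). Quantitative convergence rates for reversible Markov chains via strong random times. Preprint, arXiv:1908.06459.

[10] KIPNIS, C. AND VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.* **104**, 1–19.

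[11] MENGERSEN, K. L. AND TWEEDIE, R. L. (1996). Rates of convergence of the Hastings and Metropolis algorithms. *Ann. Statist.* **24**, 101–121.

[12] MEYN, S. P. AND TWEEDIE, R. L. (1993). *Markov Chains and Stochastic Stability*. Springer, London.

[13] MØLLER, J. (2003). Shot noise Cox processes. *Adv. Appl. Prob.* **35**, 614–640.

[14] MØLLER, J. AND TORRISI, G. L. (2005). Generalised shot noise Cox processes. *Adv. Appl. Prob.* **37**, 48–74.

[15] NUMMELIN, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitsth.* **43**, 309–318.

[16] ROBERTS, G. O. AND ROSENTHAL, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Prob.* **2**, 13–25.

[17] ROBERTS, G. O. AND ROSENTHAL, J. S. (2011). Quantitative non-geometric convergence bounds for independence samplers. *Methodology Comput. Appl. Prob.* **13**, 391–403.

[18] ROBERTS, G. O. AND TWEEDIE, R. L. (2001). Geometric $L^2$ and $L^1$ convergence are equivalent for reversible Markov chains. *J. Appl. Prob.* **38A**, 37–41.

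[19] RÖCKNER, M. AND WANG, F.-Y. (2001). Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* **185**, 564–603.

[20] VAN LIESHOUT, M. N. M. AND LU, C. (2026). Bayesian inference of the latent states in independent cluster processes. Preprint, arXiv:2612.32146.
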